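# A short convergence proof for the continuous hybrid differentiator

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, the convergence theorem of Wang and Lin for the continuous hybrid differentiator is proved by a short scalar argument. The input is noise-free with bounded second derivative, and the exponent satisfies $0<\alpha<1$. The Lyapunov function is a potential energy plus the positive part of one product. Its derivative takes one line to compute and is estimated by Bernoulli's inequality. An explicit error bound, reached in finite time, is obtained for all positive gains. Moreover, the estimate of Wang and Lin follows, with its stated constant, whenever the matrix appearing in that estimate is positive definite.

**Keywords:** hybrid differentiator, Lyapunov function, Liénard system, ultimate bound.

## 1. Introduction

Many feedback systems need the derivative of a measured signal in real time. To tune a differentiator, one needs an error bound that is explicit in the gains and easy to verify.

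In [1], Levant introduced the robust exact differentiator, whose second equation is discontinuous. In [2, 3], Moreno and Osorio analysed its error system with Lyapunov functions that are quadratic in suitable powers of the errors. Additional linear correction terms are treated in [2].

In [4], Wang and Lin replaced the discontinuity by a power with exponent $\alpha\in(0,1)$ and kept the linear terms. Their main result, Theorem 1 of [4], bounds the error after a finite time. Its proof follows the method of [2], and it is the only proof of this bound known to us. However, it involves three $3\times3$ matrices, and its last step does not justify the stated constant (see Section 3.B).

In [5, 6], continuous differentiators are studied by means of homogeneity. The correction terms differ from those in [4], and the gain conditions are expressed through auxiliary maximizations. In [7], Lyapunov functions for homogeneous sliding mode algorithms are found and certified by computer on given boxes of gains. These results do not supply the bound of [4].

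In [8, 9], piecewise Lyapunov functions give good gain conditions and error bounds for the discontinuous algorithm. They are the closest precedents for the piecewise function used below. The use of energy functions to bound the solutions of forced Liénard equations is classical [10].

In this paper, one square is deleted from the Lyapunov function of [2, 4], and the remaining product is replaced by its positive part. The convergence analysis then needs no matrices and holds for all positive gains. The one matrix in the statement of [4] enters only at the end, where its quadratic form is evaluated at three vectors. Measurement noise, which is the subject of Theorem 2 of [4], is not considered.

## 2. Preliminaries

One assumption and two elementary facts are used.

**Assumption 1.** The signal $v$ is twice differentiable on $[0,\infty)$, and $|\ddot v(t)|\le L_2$ for a constant $L_2\ge0$.

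In particular, $\dot v$ is Lipschitz. The signal itself need not be bounded.

**Lemma 1 (Bernoulli's inequality).** If $0<p<1$, $a>0$ and $b\ge0$, then

$$(a+b)^{1/p}\ge a^{1/p}+\frac1p\,a^{1/p-1}b .$$

Indeed, the convex function $s^{1/p}$ lies above its tangent at $a$.

**Lemma 2.** Let $\phi$ be continuous on $[t_1,t_2]$ and locally Lipschitz outside a finite set. If $\dot\phi\le-\gamma$ almost everywhere, then $\phi(t_2)\le\phi(t_1)-\gamma(t_2-t_1)$.

This follows by integrating on compact intervals between the exceptional points and using continuity.

## 3. Problem statement

### A. Continuous hybrid differentiator [4]

Let $k_1,\dots,k_4>0$, $0<\alpha<1$ and $p=(\alpha+1)/2\in(1/2,1)$. Put

$$f(s)=k_1|s|^{p}\operatorname{sgn}(s)+k_2s,\qquad g(s)=k_3|s|^{\alpha}\operatorname{sgn}(s)+k_4s .$$

The differentiator is

$$\dot x_1=x_2-f(x_1-v(t)),\qquad \dot x_2=-g(x_1-v(t)). \tag{1}$$

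Its right-hand side is continuous and grows at most linearly in the state. Therefore, solutions exist and extend to $[0,\infty)$. Uniqueness will not be needed. The errors $e_1=x_1-v$ and $e_2=x_2-\dot v$ satisfy the forced Liénard system

$$\dot e_1=e_2-f(e_1),\qquad \dot e_2=-g(e_1)-\ddot v. \tag{2}$$

Theorem 1 of [4] asserts that there are positive gains, an exponent $\alpha\in(0,1)$ and a time $t_s$ such that

$$\|\varsigma\|_2\le\left(\frac{L_2\|\Gamma_1\|_2}{\lambda_{\min}\{\Omega_1\}}\right)^{\frac{\alpha+1}{2\alpha}}\qquad\text{for } t\ge t_s, \tag{3}$$

where $\varsigma=[\,|e_1|^p\operatorname{sgn}(e_1)\;\; e_1\;\; e_2\,]^{\mathrm T}$, $\Gamma_1=[\,k_1\;\;k_2\;\;{-2}\,]$ and, in terms of $p$,

$$\Omega_1=k_1\begin{bmatrix}k_3+pk_1^2&0&-pk_1\\0&k_4+(p+2)k_2^2&-(p+1)k_2\\-pk_1&-(p+1)k_2&p\end{bmatrix}. \tag{4}$$

The bound presupposes $\lambda_{\min}\{\Omega_1\}>0$. We will prove it for every choice of parameters with this property and for every initial state.

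### B. The quadratic Lyapunov argument

In [4], the Lyapunov function is written as a quadratic form $\varsigma^{\mathrm T}\Pi\varsigma$. Its derivative is expanded in terms of $\Omega_1$ and a third matrix $\Omega_2$. Eigenvalue estimates are then used to conclude that the function decreases outside the ball (3).

However, this ball is not a sublevel set of the function, so the decrease does not show that solutions remain in it. The usual ultimate boundedness argument gives (3) only with the extra factor $(\lambda_{\max}\{\Pi\}/\lambda_{\min}\{\Pi\})^{1/2}$. In the following, an invariant sublevel set is found inside the ball.

## 4. Convergence of the continuous hybrid differentiator

### A. Error bounds

From now on, $f$, $f'$ and $g$ are evaluated at $e_1$. Let

$$z=\dot e_1=e_2-f,\qquad q=\max\{e_2z,\,0\},\qquad G=2\int_0^{e_1}g(s)\,ds=\frac{k_3}{p}|e_1|^{2p}+k_4e_1^2 .$$

We use the following Lyapunov function and its normalization:

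$$V=G+q,\qquad W=\frac{p}{k_3}V=|e_1|^{2p}+\frac{p}{k_3}\left(k_4e_1^2+q\right). \tag{5}$$

For comparison, the function in [4] equals $G+e_2z+f^2/2$. The function $V$ controls $e_2$ as well as $e_1$, because

$$|e_2|\le|f|+\sqrt q=k_1|e_1|^p+k_2|e_1|+\sqrt q. \tag{6}$$

Indeed, if $|e_2|>|f|$, then $e_2z\ge|e_2|(|e_2|-|f|)\ge(|e_2|-|f|)^2$.

**Theorem 1:** Let Assumption 1 hold, and let $k_1,\dots,k_4>0$, $0<\alpha<1$ and $0<\theta<1$ be arbitrary. For every solution of (1), there is a finite time $t_s$, depending only on the gains, $\alpha$, $\theta$ and the initial error, such that

$$W\le\rho:=\left(\frac{\kappa L_2}{\theta}\right)^{\frac{\alpha+1}{\alpha}}\quad\text{for } t\ge t_s,\qquad\text{where }\ \kappa=\max\left\{\frac1{k_3},\frac{2}{k_1\sqrt{k_3}}\right\}. \tag{7}$$

Moreover, $\Omega_1$ is positive definite if and only if

$$k_4>k_2^2\left(\frac1p+\frac{(p+1)^2k_1^2}{k_3}\right), \tag{8}$$

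and in that case

$$\|\varsigma\|_2\le\left(\frac{2L_2}{\theta\,\lambda_{\min}\{\Omega_1\}}\right)^{\frac{\alpha+1}{2\alpha}}\qquad\text{for } t\ge t_s. \tag{9}$$

Since $\|\Gamma_1\|_2>2$, we may take $\theta=2/\|\Gamma_1\|_2$. Then (9) is exactly the estimate (3) of Wang and Lin.

**Proof:** *1) A pointwise inequality.* For $e_1\ne0$, let

$$c=f/e_1=k_1|e_1|^{p-1}+k_2,\qquad D=fg+f'q .$$

Comparing term by term, $f'\ge pc$ and $e_1g\ge pG$. Therefore,

$$D\ge pcV=k_3cW. \tag{10}$$

Lemma 1 with $a=|e_1|^{2p}$ and $b=pq/k_3$ gives $W^{1/p}\ge e_1^2+|e_1|^{2-2p}q/k_3$. Multiplying by $c^2$ and using $c\ge k_1|e_1|^{p-1}$, we get

$$c^2W^{1/p}\ge f^2+\frac{k_1^2}{k_3}\,q\ge\frac{f^2+4q}{(k_3\kappa)^2}.$$

With (10), this yields $\sqrt{f^2+4q}\le\kappa W^{-\alpha/(\alpha+1)}D$. By the definition of $\rho$,

$$L_2\sqrt{f^2+4q}\le\theta D\qquad\text{whenever } W>\rho \text{ and } e_1\ne0. \tag{11}$$

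*2) Convergence.* Let $H=(G+e_2^2)/2$ be the Liénard energy, and consider a compact time interval on which $W>\rho$. At a zero of $e_1$ in this interval, $\dot e_1^2=e_2^2=V>0$. Hence there are only finitely many such zeros. Away from them, $q$, $V$ and $H$ are locally Lipschitz in time. By Lemma 2, it is enough to estimate derivatives at almost every time with $e_1\ne0$.

From (2), we have $\dot G=2gz$ and $\dot z=-g-\ddot v-f'z$. Therefore,

$$\frac{d}{dt}(G+e_2z)=-fg-f'e_2z-\ddot v\,(e_2+z),\qquad \dot H=-fg-\ddot v\,e_2. \tag{12}$$

If $q>0$, then $e_2$ and $z$ have the same sign, and $|e_2|\le|e_2+z|=\sqrt{f^2+4q}$. From (11), (12) and $fg\ge0$,

$$\dot V\le-(1-\theta)D,\qquad \dot H\le\theta D .$$

If $q=0$, then $e_2$ lies between $0$ and $f$, so $|e_2|\le|f|$ and $gz\le0$. Also $D=fg$, and $\dot q=0$ wherever it exists, because $q$ is at its minimum. From (11) and (12),

$$\dot V=2gz\le0,\qquad \dot H\le-(1-\theta)D .$$

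Let $U=V+(1-\theta)H$. In both cases,

$$\dot V\le0,\qquad \dot U\le-(1-\theta)^2D. \tag{13}$$

By the first inequality, $W$ cannot increase while it exceeds $\rho$. Thus a solution never leaves the set $\{W\le\rho\}$.

The second inequality shows that this set is reached. Let $\sigma=(1-p)/(2p)\in(0,1/2)$. From (10) and $|e_1|^{2p}\le W$, we have $D\ge k_1k_3W^{1-\sigma}$. From (5) and (6), $U\le CW$ for a constant $C$ depending only on the gains and $\alpha$. Therefore, while $W>\rho$,

$$\frac{d}{dt}U^\sigma\le-\gamma,\qquad \gamma=\sigma(1-\theta)^2k_1k_3C^{\sigma-1}>0 .$$

Since $U\ge V>0$ there, the set $\{W\le\rho\}$ is reached no later than $t_s=U(0)^\sigma/\gamma$. This proves (7).

*3) Comparison with $\Omega_1$.* Write a vector of $\mathbb R^3$ as $\xi=[\,a\;\;b\;\;k_1a+k_2b+r\,]^{\mathrm T}$. From (4),

$$\begin{aligned}\xi^{\mathrm T}\Omega_1\xi/k_1&=k_3a^2+p(k_2b+r)^2+\left(k_4+(p+2)k_2^2\right)b^2-2(p+1)k_2b\,(k_1a+k_2b+r)\\&=k_3a^2+k_4b^2+pr^2-2k_2b\left(r+(p+1)k_1a\right).\end{aligned}$$

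Completing the squares in $a$ and $r$ gives criterion (8). Suppose that it holds, and let $\lambda=\lambda_{\min}\{\Omega_1\}>0$ and $\nu=k_1k_3/(p\lambda)$. For $a,b,r\ge0$,

$$\lambda\|\xi\|_2^2\le k_1\left(k_3a^2+k_4b^2+pr^2\right). \tag{14}$$

The choices $(a,b,r)=(0,0,1)$ and $(1,0,0)$ give $\lambda\le pk_1$ and $\lambda(1+k_1^2)\le k_1k_3$. Since $1/2<p<1$, it follows that

$$\nu\ge1,\qquad \nu\kappa^2=\frac1\lambda\max\left\{\frac{k_1}{pk_3},\frac{4}{pk_1}\right\}\le\frac4{\lambda^2}. \tag{15}$$

For the choice $(a,b,r)=(|e_1|^p,|e_1|,\sqrt q)$, inequalities (6) and (14) give

$$\|\varsigma\|_2^2\le\|\xi\|_2^2\le k_1V/\lambda=\nu W .$$

Finally, from (7), (15) and $p/\alpha>1$, for $t\ge t_s$ we have

$$\|\varsigma\|_2^2\le\nu\left(\frac{\kappa^2L_2^2}{\theta^2}\right)^{p/\alpha}\le\left(\frac{\nu\kappa^2L_2^2}{\theta^2}\right)^{p/\alpha}\le\left(\frac{2L_2}{\theta\lambda}\right)^{2p/\alpha},$$

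which is (9). ∎

### B. Selection of the parameters

**Remark 1:** After their theorem, Wang and Lin state that the gains can be chosen to make the base in (3) smaller than one, so that the error is small for small $\alpha$. This is impossible when $L_2\ge1$. Indeed, $0<\lambda\le pk_1$ and $\|\Gamma_1\|_2>k_1$ give $L_2\|\Gamma_1\|_2/\lambda>L_2/p>1$.

However, the intended conclusion follows from (7) for every $L_2$. Select

$$k_3>L_2,\qquad k_1^2k_3>4L_2^2,\qquad k_2,k_4>0 .$$

Then $\kappa L_2<1$, and we can fix $\theta\in(\kappa L_2,1)$. From (5), (6) and (7), for $t\ge t_s$,

$$|e_1|\le\rho^{\frac1{\alpha+1}},\qquad |e_2|\le\left(k_1+\sqrt{2k_3}\right)\rho^{\frac12}+k_2\,\rho^{\frac1{\alpha+1}} .$$

With these gains fixed, both bounds tend to zero as $\alpha\to0$.

**Remark 2:** If $k_1^2\ge4k_3$, then $\kappa=1/k_3$, and letting $\theta\to1$ in (7) gives

$$\limsup_{t\to\infty}|e_1(t)|\le(L_2/k_3)^{1/\alpha}.$$

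Under Assumption 1, no smaller bound holds for all $k_4>0$. For $\ddot v\equiv-L_2$, system (2) has a constant solution with $g(e_1)=L_2$, and this value of $e_1$ tends to $(L_2/k_3)^{1/\alpha}$ as $k_4\to0$.

## 5. Conclusion

In this paper, the continuous hybrid differentiator with $0<\alpha<1$ is analysed through the function $G+\max\{e_2\dot e_1,0\}$. For noise-free signals with bounded second derivative, the product rule and Bernoulli's inequality give a finite-time error bound for all positive gains. Whenever $\Omega_1$ is positive definite, this bound implies the estimate of Wang and Lin, and $\|\Gamma_1\|_2$ in that estimate can be replaced by any number greater than $2$.
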